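\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Gaps in the Spectrum of Quantum Lipschitz Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two consecutive values of a function on the Hamming cube differ by at most its Lipschitz constant.
We ask whether the same holds for the eigenvalues of an observable of $n$ qudits and the quantum Lipschitz constant of De Palma, Marvian, Trevisan and Lloyd, and we show that it fails by a power of $n$.
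For $k$-local qubit Hamiltonians with unit interaction strength per qubit, we prove that the largest possible gap, anywhere in the spectrum, has order exactly $\min(\sqrt k,n^{1/4})$.
Our main result is that Lipschitz observables exceed this limit: there is an observable of $n$ qubits with Lipschitz constant one and a gap of order at least $(n/\ln n)^{1/3}$.
Its spectrum cannot be approximated by that of any $n$-qubit Hamiltonian with bounded interaction strength.
The construction also gives a unitary encoding of one qubit, with $n-1$ ancillas in an arbitrary state, that protects it against every operation on $o((n/\ln n)^{1/3})$ qubits.
Our upper bound for general Lipschitz observables is $\sqrt{2n}$, and the optimal exponent for this class remains open.
\end{abstract}

\begin{IEEEkeywords}
Quantum Lipschitz constant, Wasserstein distance, spectral gaps, local Hamiltonians, free probability, approximate quantum error correction.
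\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{T}{he} quantum Lipschitz constant $\|H\|_L$ of De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} measures how strongly an observable $H$ of $n$ qudits can depend on a single qudit.
It is the dual of their quantum $W_1$ distance.
Ref.~\cite{DMTL} shows that the eigenvalues of $H$ concentrate within $O(\sqrt n\,\|H\|_L)$ of their mean, and suggests that other properties of local Hamiltonians may extend to Lipschitz observables.

Concentration controls the width of the spectrum, but not how the eigenvalues fill that width.
The simplest quantity that describes the filling is the following.

\begin{defn}[Gap]
Let $E_1\le E_2\le\ldots$ be the eigenvalues of $H$. We define
\begin{equation}
\gap(H)=\max_j\left(E_{j+1}-E_j\right).
\end{equation}
\end{defn}

We ask how large $\gap(H)$ can be when $\|H\|_L=1$.
The question has a geometric meaning.
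The states above a gap of width $g$ are at $W_1$ distance at least $g$ from the states below it.
A large gap therefore splits the whole Hilbert space into two distant subspaces, and we are asking whether the quantum Hamming cube is connected in this sense.

\subsection{The classical case}
Let $f$ be a real function of strings of length $n$, and let $\|f\|_L$ be its Lipschitz constant for the Hamming distance.
One can walk from a minimizer of $f$ to a maximizer by changing one symbol at a time, and each step changes $f$ by at most $\|f\|_L$.
Hence every observable that is diagonal in the canonical basis satisfies
\begin{equation}\label{eq:classical}
\gap(H)\le\|H\|_L
\end{equation}
for every $n$.
Equivalently, every nonempty proper subset of the Hamming cube is at distance one from its complement.

\subsection{Our contribution}
We show that in the quantum setting \eqref{eq:classical} fails by a power of $n$, and that the power is larger for Lipschitz observables than for local Hamiltonians.

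In Section~\ref{sec:proj}, we relate gaps to projectors that almost commute with all the one-qudit operators, and we deduce that $\gap(H)\le\sqrt{2n}\,\|H\|_L$.

In Section~\ref{sec:local}, we consider $k$-local Hamiltonians such that the norms of the terms acting on each qudit sum to at most $J$.
No geometry is assumed, and $k=n$ is allowed.
We prove that
\begin{equation}
\gap(H)\le J\min\left(3\sqrt k,\;8\,n^{1/4}\right),
\end{equation}
and that for qubits this is optimal up to a constant factor for all $k$ and $n$ (Theorem~\ref{thm:local} and Example~\ref{ex:pairs}).

Our main result is the existence of a nonconstant observable of $n$ qubits with
\begin{equation}
\gap(H)\ge c\left(\frac{n}{\ln n}\right)^{1/3}\|H\|_L
\end{equation}
for an absolute constant $c>0$ (Theorem~\ref{thm:main}). The proof has three steps:
\begin{itemize}
\item Raising the Hamming weight $W$ by $r$ anticommutes with $e^{\mathrm{i}\pi W/r}$.
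If the $r$ positions are chosen at random among $r^3$ qubits, both operations have sensitivity $O(1/r)$ to each qubit.
This is the source of the exponent $1/3$ (Section~\ref{sec:family}).
\item Gaussian combinations of tensor products of these operations are Lipschitz observables that behave as free semicircular variables (Section~\ref{sec:free}).
\item Free semicircular variables have no gaps of their own.
However, they can couple $m$ copies of a given logical qubit, up to a constant factor in the number of copies, so as to divide its Lipschitz constant by about $\sqrt m$.
Iterating this step brings the Lipschitz constant of the logical qubit down to that of the free variables (Section~\ref{sec:main}).
\end{itemize}

In Section~\ref{sec:cons}, we derive consequences for the comparison with local Hamiltonians, for the geometry of the $W_1$ distance and for error correction.

We do not determine the optimal exponent for general Lipschitz observables: we only place it in $[1/3,1/2]$.
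The upper bounds hold for every local dimension $d$.
The constructions are for qubits, and they extend to every even $d$ by tensoring with the identity.
Section~\ref{sec:future} discusses the remaining questions.

\subsection{Related works}
The concentration inequality of \cite{DMTL} has been extended to correlated states \cite{DR}.
The density of states of short-range Hamiltonians obeys central limit theorems \cite{KLW,BC}, and that of random $k$-local Hamiltonians turns from Gaussian to semicircular at $k\sim\sqrt n$ \cite{ES}.
These results concern the distribution of the eigenvalues, whereas a gap is an interval that contains none.
Ref.~\cite{AKL} shows that transitions induced by local operators decay exponentially on the energy scale $kJ$.
Theorem~\ref{thm:local} shows that gaps are confined to the smaller scale $\sqrt k\,J$.

The closest earlier work is that of Montanaro and Osborne on quantum Boolean functions, \emph{i.e.}, observables with eigenvalues $\pm1$ \cite{MO}.
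They observe that normalized sums of anticommuting Pauli strings are of this kind, and Example~\ref{ex:pairs} is an instance of their observation.
They also prove that every balanced function of that form has a qubit of $L^2$ influence at least $n^{-1/2}$.
Such sums therefore have gap $O(n^{1/4})$ at Lipschitz constant one.
We know of no earlier construction that passes this threshold.
The quantum KKL inequality, conjectured in \cite{MO} and proved by Jiao, Lin, Luo and Zhou \cite{JLLZ}, improves our general upper bound by a factor of order $\sqrt{\ln n}$ for a gap that splits the spectrum in halves.
Small $L^2$ influences do not imply a small Lipschitz constant, as every classical Boolean function shows.
Self-adjoint dilations of slowly varying unitaries have small influence on all qubits but the added one \cite{SVZ}, and our recursion is designed to remove this defect.
Almost commuting qubit algebras are studied from a different angle in \cite{CRSV}.

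Our tools come from several sources.
Lemma~\ref{lem:DK} is the $\sin\Theta$ theorem of Davis and Kahan \cite{DK}, and Lemma~\ref{lem:var} is an operator form of the variance drop lemma \cite{MB}.
Norm convergence of Gaussian matrices to free variables is due to Haagerup and Thorbj{\o}rnsen \cite{HT}.
The idea of deriving freeness from a parameter that controls crossings is due to Tropp \cite{Tropp} and to Bandeira, Boedihardjo and van Handel \cite{BBvH}.
Lemma~\ref{lem:gauss} is a variant of it, suited to tensor products.
Finally, we use the Jiang--Su algebra \cite{JS} and its embedding in the reduced $C^*$-algebra of the free group \cite{Robert,TW}.

\section{Notation}
Let $\mathcal{H}_n=(\mathbb{C}^d)^{\otimes n}$, let $\mathcal{O}_n$ be the set of its self-adjoint operators, and let $[n]=\{1,\ldots,n\}$.
We write $\|X\|$ for the operator norm, $\tau=d^{-n}\Tr$ for the normalized trace, and $\|X\|_2^2=\tau(X^\dag X)$.
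A \emph{reflection} is a self-adjoint unitary, $\{X,Y\}=XY+YX$, and $M_D$ is the algebra of the complex $D\times D$ matrices.
The letters $C$ and $c$ denote positive absolute constants.

We recall from \cite[Section V]{DMTL} that
\begin{equation}\label{eq:defL}
\|H\|_L=2\max_{i\in[n]}\min_{H^{(i)}}\left\|H-H^{(i)}\right\|,\qquad
\|\rho-\sigma\|_{W_1}=\max_{\|H\|_L\le1}\Tr\left[H(\rho-\sigma)\right],
\end{equation}
where $H^{(i)}\in\mathcal{O}_n$ acts trivially on the $i$-th qudit.

Let $\E_i(X)=\int UXU^\dag\,\mathrm{d}U$, where $U$ is a Haar-random unitary on the $i$-th qudit, and let $\E_R=\prod_{i\in R}\E_i$ for $R\subseteq[n]$.
The map $\E_R$ is unital and completely positive.
It is the orthogonal projection onto the operators that act trivially on $R$, and it commutes with left and right multiplication by such operators.
Since these projections commute with each other,
\begin{equation}\label{eq:poincare}
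\|X-\E_{R\cup R'}X\|_2^2\le\|X-\E_RX\|_2^2+\|X-\E_{R'}X\|_2^2\,,\qquad
\|X-\E_iX\|_2^2=\frac12\int\|[X,U]\|_2^2\,\mathrm{d}U\,.
\end{equation}

For any operator $X$, let $\ell(X)$ be the maximum of $\|[X,U]\|$ over the unitaries $U$ that act on one qudit.
From \eqref{eq:defL} and $\|X-\E_iX\|\le\ell(X)$ we get, for $H\in\mathcal{O}_n$ and arbitrary $X$, $Y$,
\begin{equation}\label{eq:ell}
\ell(H)\le\|H\|_L\le2\,\ell(H)\,,\qquad \ell(XY)\le\ell(X)\,\|Y\|+\|X\|\,\ell(Y)\,.
\end{equation}

\section{Gaps and Lipschitz projectors}\label{sec:proj}
The following Proposition~\ref{prop:proj} states that the spectral projector above a large gap has a small Lipschitz constant.

\begin{prop}\label{prop:proj}
Let $H\in\mathcal{O}_n$ have no eigenvalue in $(E,E+g)$, and let $P$ be its spectral projector on $[E+g,\infty)$.
Then, for any operator $X$,
\begin{equation}\label{eq:proj}
g\,\|[P,X]\|\le\|[P,[H,X]]\|\le\|[H,X]\|\,,
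\end{equation}
and the same holds for the norm $\|\cdot\|_2$. In particular, $\ell(P)\le\ell(H)/g$.
\begin{proof}
Let $Q=\I-P$. For any $Y$ we have $[P,Y]=PYQ-QYP$, hence
\begin{equation}\label{eq:blocks}
\|[P,Y]\|=\max\left(\|PYQ\|,\|QYP\|\right),\qquad\|[P,Y]\|_2^2=\|PYQ\|_2^2+\|QYP\|_2^2\,.
\end{equation}
This gives the second inequality in \eqref{eq:proj}.
Since $[H,PXQ]=P[H,X]Q$, Lemma~\ref{lem:DK} of the Appendix gives $g\|PXQ\|\le\|P[H,X]Q\|$ for both norms.
The same bound for $X^\dag$ controls $QXP$, and the claim follows.
\end{proof}
\end{prop}

\begin{prop}[General upper bound]\label{prop:upper}
For any $H\in\mathcal{O}_n$,
\begin{equation}
\gap(H)\le\sqrt{2n}\,\|H\|_L\,.
\end{equation}
\begin{proof}
Let $g=\gap(H)>0$, let $P$ be the projector above the gap, and let $p=\tau(P)\in(0,1)$.
For any unitary $U$ on one qudit, $PUQ$ and $QUP$ have norm at most $\ell(P)$ and rank at most $d^n\min(p,1-p)$.
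From \eqref{eq:poincare} and \eqref{eq:blocks},
\begin{equation}
p\,(1-p)=\|P-\E_{[n]}P\|_2^2\le n\,\ell(P)^2\min(p,1-p)\,.
\end{equation}
Therefore $1/\sqrt{2n}\le\ell(P)\le\|H\|_L/g$, and the claim follows.
\end{proof}
\end{prop}

\begin{rem}
The gap above a nondegenerate ground state $\psi$ obeys the classical bound \eqref{eq:classical}.
Indeed, a cyclic shift $U$ of an eigenbasis of a one-qudit marginal of $\psi$ has $\langle\psi|U|\psi\rangle=0$, so that $\ell(P)=1$.
The gaps constructed below lie in the middle of the spectrum.
\end{rem}

\section{Gaps of local Hamiltonians}\label{sec:local}

\begin{defn}[Interaction strength]
We say that $H\in\mathcal{O}_n$ is $k$-local with strength $J$ if
\begin{equation}
H=\sum_{I\subseteq[n],\;|I|\le k}H_I\,,\qquad\max_{i\in[n]}\sum_{I\ni i}\|H_I\|\le J\,,
\end{equation}
where each $H_I\in\mathcal{O}_n$ acts only on the qudits in $I$.
\end{defn}

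Such a Hamiltonian has $\|H\|_L\le2J$ by \eqref{eq:defL}.
The classical bound fails already in this class.

\begin{ex}\label{ex:pairs}
Let $d=2$ and $m=\min(k,\lfloor\sqrt n\rfloor)+1$, so that $\binom m2\le n$.
We assign a qubit to each pair $1\le\alpha<\beta\le m$ and define
\begin{equation}
\Gamma_\alpha=\prod_{\beta>\alpha}\sigma_x^{(\alpha\beta)}\prod_{\beta<\alpha}\sigma_z^{(\beta\alpha)}\,,\qquad H=\frac12\sum_{\alpha=1}^m\Gamma_\alpha\,.
\end{equation}
Each qubit occurs in at most two strings, so $H$ is $k$-local with strength $1$.
Two distinct strings share exactly one qubit, and they anticommute on it.
Hence $H^2=m\,\I/4$ and $\Tr H=0$, and
\begin{equation}
\gap(H)=\sqrt m\ge\min\left(\sqrt k,\,n^{1/4}\right).
\end{equation}
\end{ex}

The following Theorem~\ref{thm:local} states that this example is optimal up to a constant factor.

\begin{thm}[Gaps of local Hamiltonians]\label{thm:local}
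For any $d$, if $H\in\mathcal{O}_n$ is $k$-local with strength $J$, then
\begin{equation}
\gap(H)\le J\min\left(3\sqrt k,\;8\,n^{1/4}\right).
\end{equation}
\begin{proof}
Let $g=\gap(H)>0$ and $h_I=\|H_I\|$. We omit the vanishing terms from all the sums.
The term $H_\emptyset$ does not contribute to $J$, so we can assume that the gap is the interval $(-g/2,g/2)$.
Let $P$ be the projector above it and $Q=\I-P$.

\emph{The bound in terms of $k$.}
Let $x=\max_i\|P-\E_iP\|_2$, which is positive since $P$ is not a multiple of the identity.
If $Y$ acts only on a set $I$ of at most $k$ qudits, it commutes with $\E_IP$, and \eqref{eq:poincare} gives
\begin{equation}
\|[P,Y]\|_2\le2\,\|Y\|\,\|P-\E_IP\|_2\le2\sqrt k\,x\,\|Y\|\,.
\end{equation}
For any unitary $U$ on the $i$-th qudit, Proposition~\ref{prop:proj} then gives
\begin{equation}
g\,\|[P,U]\|_2\le\sum_{I\ni i}\|[P,[H_I,U]]\|_2\le4J\sqrt k\,x\,.
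\end{equation}
From \eqref{eq:poincare} we get $g^2x^2\le8J^2k\,x^2$, hence $g\le3J\sqrt k$.

\emph{The bound in terms of $n$.}
Let us assume by contradiction that $g^2>64J^2\sqrt n$, and let $s=\lfloor\sqrt n\rfloor$.
For any $R\subseteq[n]$ with $|R|\le s$, let $P_R$ be the spectral projector of $\E_RH$ on $(0,\infty)$, and let $Q_R=\I-P_R$.
Both act trivially on $R$.
We first prove that
\begin{equation}\label{eq:key}
\|P-P_R\|_2^2\le2\,\|[P,P_R]\|_2^2\,.
\end{equation}

Let $R=\{i_1,i_2,\ldots\}$. We have $H-\E_RH=\sum_jD_j$, where $D_j=\E_{i_1}\cdots\E_{i_{j-1}}(H-\E_{i_j}H)$ has norm at most $2J$.
For $j<j'$, the operator $D_{j'}$ acts trivially on $i_j$ and $\E_{i_j}D_j=0$, so the cross terms vanish under $\E_R$ and
\begin{equation}
\left\|\E_R(H^2)-(\E_RH)^2\right\|=\Big\|\sum_j\E_R(D_j^2)\Big\|\le4sJ^2\,.
\end{equation}
Let $V$ be an isometry such that $\E_R(X)=V^\dag(X\otimes\I)V$ for all $X$.
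The last inequality reads $\|(H\otimes\I)V-V\,\E_RH\|^2\le4sJ^2$.
We have $H\ge g/2$ on the range of $P$ and $\E_RH\le0$ on the range of $Q_R$.
Therefore, Lemma~\ref{lem:DK} implies that $\omega=Q_RPQ_R\ge0$ satisfies
\begin{equation}\label{eq:omega1}
\|\E_R\omega\|=\|(P\otimes\I)VQ_R\|^2\le\frac{16sJ^2}{g^2}\,.
\end{equation}
Next, we write $\omega=YY^\dag$ with $Y=Q_RP$, so that $\|Y\|_2^2=\tau(\omega)$.
For any unitary $U$ on a qudit of $R$, both $\|[Y,U]\|$ and $\|[Y^\dag,U]\|$ are at most $\ell(P)\le2J/g$.
Hence $\|[\omega,U]\|_2\le4J\|Y\|_2/g$, and \eqref{eq:poincare} gives
\begin{equation}\label{eq:omega2}
\|\omega-\E_R\omega\|_2^2\le\frac{8sJ^2}{g^2}\,\tau(\omega)\,.
\end{equation}
Combining \eqref{eq:omega1} and \eqref{eq:omega2},
\begin{equation}
\tau(\omega^2)=\|\E_R\omega\|_2^2+\|\omega-\E_R\omega\|_2^2\le\frac{24sJ^2}{g^2}\,\tau(\omega)\le\frac{\tau(\omega)}2\,,
\end{equation}
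and therefore
\begin{equation}
\tau(PQ_R)=\tau(\omega)\le2\,\tau(\omega-\omega^2)=2\,\|P_RPQ_R\|_2^2=\|[P,P_R]\|_2^2\,.
\end{equation}
The same argument applied to $P_RQP_R$ gives the same bound for $\tau(QP_R)$.
Since $\|P-P_R\|_2^2=\tau(PQ_R)+\tau(QP_R)$, we have proved \eqref{eq:key}.

Let now $\epsilon=\max_{|R|\le s}\|P-P_R\|_2^2$.
Since $\E_R$ is an orthogonal projection that fixes $P_R$, we have $\|P-\E_RP\|_2^2\le\epsilon$ whenever $|R|\le s$. In particular, $\epsilon\ge x^2>0$.
Splitting an arbitrary set $I$ into parts of size at most $s$, we get from \eqref{eq:poincare}
\begin{equation}
\|P-\E_IP\|_2^2\le\left(1+|I|/s\right)\epsilon\,.
\end{equation}
Let $R$ achieve the maximum in the definition of $\epsilon$, and let $C_I=[H_I,P_R]=[H_I,P_R-\E_IP]$. Then,
\begin{equation}\label{eq:CI}
\|C_I\|_2^2\le4h_I^2\left(\|P_R-P\|_2+\|P-\E_IP\|_2\right)^2\le8h_I^2\left(2+|I|/s\right)\epsilon\,.
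\end{equation}
Each $C_I$ acts trivially on $R\setminus I$, and $\E_R\sum_IC_I=[\E_RH,P_R]=0$.
Moreover, $\sum_{I\cap R\ne\emptyset}h_I\le sJ$ and $\sum_Ih_I|I|\le nJ$.
We apply in order \eqref{eq:key}, Proposition~\ref{prop:proj}, Lemma~\ref{lem:var} of the Appendix and \eqref{eq:CI}:
\begin{equation}
g^2\epsilon\le2\,\|[H,P_R]\|_2^2\le2J\sum_{I\cap R\neq\emptyset}\frac{\|C_I\|_2^2}{h_I}\le16J^2\left(2s+\frac ns\right)\epsilon\le64J^2\sqrt n\,\epsilon\,.
\end{equation}
This contradicts the assumption on $g$, and the claim follows.
\end{proof}
\end{thm}

\section{Free Lipschitz observables}\label{sec:freeall}
In Example~\ref{ex:pairs}, two strings anticommute because they meet on a qubit.
To pass the exponent $1/4$ we use a different mechanism, in which the sign $-1$ builds up from many small phases.

\subsection{The crossing parameter}
\begin{defn}
For a finite family $\A=(A_a)$ of self-adjoint matrices, we define the variance and the crossing parameter as
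\begin{equation}
v(\A)=\Big\|\sum_aA_a^2\Big\|\,,\qquad\theta(\A)=\|\Theta\|\,,\qquad\Theta=\sum_{a,b}|a\rangle\langle b|\otimes A_bA_a\,.
\end{equation}
\end{defn}
The operator $\Theta$ is self-adjoint, and for $\psi=\sum_a|a\rangle\otimes\psi_a$ we have
\begin{equation}\label{eq:Theta}
\langle\psi|\Theta|\psi\rangle=\sum_{a,b}\langle A_b\psi_a|A_a\psi_b\rangle\,.
\end{equation}
The Cauchy--Schwarz inequality gives $\theta(\A)\le v(\A)$.
Both $v$ and $\theta$ are multiplicative under the tensor product $\A\otimes\A'=(A_a\otimes A'_{a'})_{a,a'}$.
For a reflection $U$, we denote by $\delta_U\A$ the family $(A_a-UA_aU)$.

\subsection{A noncommuting family with small sensitivity}\label{sec:family}

\begin{prop}\label{prop:family}
For any integer $r\ge4$, there is a family $\A$ on $N=r^3$ qubits such that
\begin{equation}
\sum_aA_a^2=\I\,,\qquad\theta(\A)\le1-10^{-3}\,,\qquad v(\delta_U\A)\le\frac{C}{r^2}
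\end{equation}
for every $U\in\{\sigma_x^{(i)},\sigma_z^{(i)}:i\in[N]\}$.
\begin{proof}
\emph{Construction.}
Let $W=\sum_i|1\rangle\langle1|_i$ be the Hamming weight. For $w\in\mathbb{Z}$ and $S\subseteq[N]$ with $|S|=r$, let
\begin{equation}
M(w)=\max(N-w,\,w+r)\ge\frac{N+r}2\,,\qquad f(w)=\binom{M(w)}{r}^{-1/2},\qquad Y_S=\Big(\prod_{i\in S}|1\rangle\langle0|_i\Big)f(W)\,.
\end{equation}
The operator $T=\sum_S(Y_S^\dag Y_S+Y_SY_S^\dag)$ is diagonal, and its value on the strings of weight $w$ is
\begin{equation}\label{eq:T}
\binom{N-w}{r}f(w)^2+\binom wr f(w-r)^2\,.
\end{equation}
Each of the two terms is at most $1$.
Let $y=\max(w,N-w)\ge N/2$.
If $w\le N/2$ we have $M(w)\le y+r$, and if $w\ge N/2$ we have $M(w-r)\le y+r$.
Hence one of the terms in \eqref{eq:T} is at least
$\binom yr/\binom{y+r}r\ge(1-r/y)^r\ge1-2/r$, and
\begin{equation}
\I/2\le T\le2\,\I\,.
\end{equation}
Let $\A$ consist of $A_0=\I/2$ and of the operators
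\begin{equation}\label{eq:family}
\frac12\cos\frac{\pi W}r\,,\qquad\frac12\sin\frac{\pi W}r\,,\qquad\frac{Y_S+Y_S^\dag}4\,,\qquad\frac{\mathrm{i}\,(Y_S-Y_S^\dag)}4\,,\qquad\sqrt{\frac\I2-\frac T8}\,,
\end{equation}
where $S$ runs over the sets of size $r$.
The squares of the members built from the $Y_S$ sum to $T/8$, so $\sum_aA_a^2=\I$.

\emph{Crossing parameter.}
Since $Y_S$ raises $W$ by $r$, the members built from the $Y_S$ anticommute with the two trigonometric members.
For such a pair $A_a$, $A_b$ we have $[A_b,A_a]=2A_bA_a$, and the squares of the trigonometric members sum to $\I/4$.
Keeping only these pairs, we get for any vector $\eta$
\begin{equation}\label{eq:noncomm}
\sum_{a,b}\|[A_b,A_a]\,\eta\|^2\ge\frac18\langle\eta|T|\eta\rangle\ge\frac{\|\eta\|^2}{16}\,.
\end{equation}
Let $\psi$ be a unit vector. From \eqref{eq:Theta},
\begin{equation}
\Delta_\pm^2:=\sum_{a,b}\|A_b\psi_a\pm A_a\psi_b\|^2=2\pm2\,\langle\psi|\Theta|\psi\rangle\,.
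\end{equation}
In $\Delta_+$, the term $a=b=0$ gives $\|\psi_0\|\le\Delta_+$, and the terms with $b=0$ give $1/2-\|\psi_0\|\le\Delta_+$. Hence $\Delta_+\ge1/4$.
To bound $\Delta_-$, let $\eta=2\psi_0$ and $\zeta_a=\psi_a-A_a\eta$.
The terms with $b=0$ give $\|\zeta\|\le2\Delta_-$, so $\|\eta\|\ge1-2\Delta_-$. Since
\begin{equation}
[A_b,A_a]\,\eta=(A_b\psi_a-A_a\psi_b)-A_b\zeta_a+A_a\zeta_b\,,
\end{equation}
we get from \eqref{eq:noncomm} that $\|\eta\|/4\le\Delta_-+2\|\zeta\|\le5\Delta_-$.
Hence $\Delta_-\ge1/22$, and $\theta(\A)\le1-1/968$.

\emph{Sensitivity.}
Let $U$ be $\sigma_x^{(i)}$ or $\sigma_z^{(i)}$.
We measure a family $(B_S)$ of operators with the norm
\begin{equation}\label{eq:rc}
\max\Big(\Big\|\sum_SB_S^\dag B_S\Big\|,\;\Big\|\sum_SB_SB_S^\dag\Big\|\Big)^{1/2}.
\end{equation}
The family $(Y_S)$ has norm at most $1$.
Counting the sets that contain $i$, we see that the subfamily $(Y_S)_{S\ni i}$ has squared norm at most
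\begin{equation}
\max_w\binom{M(w)}{r-1}f(w)^2=\max_w\frac{r}{M(w)-r+1}\le\frac{4r}N=\frac4{r^2}\,.
\end{equation}
For $S\not\ni i$ we have $Y_S-UY_SU=Y_SD$, where $D=\I-f(W)^{-1}Uf(W)U$ is diagonal and does not depend on $S$.
A bit flip changes $M$ by at most one and $\binom{M+1}r/\binom Mr=1+r/(M+1-r)$, so $\|D\|=O(r/N)$.
Therefore the family $(Y_S-UY_SU)$ has norm $O(1/r)$ in the sense of \eqref{eq:rc}, and the members built from the $Y_S$ contribute $O(1/r^2)$ to $v(\delta_U\A)$.

By the Cauchy--Schwarz inequality, we also get $\|T-UTU\|=O(1/r)$.
Both $T$ and $UTU$ are diagonal and $\I/2-T/8\ge\I/4$, so conjugation by $U$ changes the last operator in \eqref{eq:family} by $O(1/r)$.
The same holds for the trigonometric members, since $\|W-UWU\|\le1$. The claim follows.
\end{proof}
\end{prop}

\subsection{Freeness}\label{sec:free}
Let $\Lambda_1,\Lambda_2,\ldots$ be the creation operators on the full Fock space.
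This space has an orthonormal basis labeled by the finite words in the positive integers, and $\Lambda_j$ prepends the letter $j$.
The operators $\fs_j=\Lambda_j+\Lambda_j^\dag$ form a free semicircular family, and $\|\fs_j\|=2$ \cite{VDN}.
By a polynomial we mean a polynomial in noncommuting self-adjoint variables with matrix coefficients, where the coefficients act on a separate tensor factor.
We set
\begin{equation}
\mu_n=\left(\frac{\ln n}n\right)^{1/3}.
\end{equation}
The following Proposition~\ref{prop:free} states that Lipschitz observables can reproduce the approximate relations of the $\fs_j$.

\begin{prop}[Free Lipschitz observables]\label{prop:free}
Let $\mathcal{F}$ be a finite set of polynomials in $\nu$ variables, and let $\varepsilon>0$.
For every sufficiently large $n$, there are observables $G_1,\ldots,G_\nu$ of $n$ qubits such that
\begin{equation}
\ell(G_j)\le C\mu_n\quad\forall\,j\in[\nu]\,,\qquad\|F(G)\|\le2\,\|F(\fs)\|+\varepsilon\quad\forall\,F\in\mathcal{F}\,.
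\end{equation}
\begin{proof}
Let $K=O(\ln n)$ be the least integer with $(1-10^{-3})^{K-1}\le n^{-2}$, and let $r=\lfloor(n/K)^{1/3}\rfloor$, so that $1/r=O(\mu_n)$.
Let $\mathcal{B}=(B_b)$ be the $K$-th tensor power of the family of Proposition~\ref{prop:family}, extended by the identity on the remaining qubits.
Then, $\sum_bB_b^2=\I$ and $\theta(\mathcal{B})\le n^{-2}$.
We define $G_j=\sum_bz_{jb}B_b$, where the $z_{jb}$ are independent standard real Gaussian variables.
From Lemma~\ref{lem:gauss}(ii) of the Appendix, the bounds on $\|F(G)\|$ hold with probability tending to one.

Let $U$ be one of the $2n$ operators $\sigma_x^{(i)}$, $\sigma_z^{(i)}$.
The family $\delta_U\mathcal{B}$ either vanishes or is obtained from $\mathcal{B}$ by replacing one factor $\A$ with $\delta_U\A$.
Since $\theta\le v$, we get
\begin{equation}
v(\delta_U\mathcal{B})\le\frac C{r^2}\,,\qquad\theta(\delta_U\mathcal{B})\le\frac{C}{r^2n^2}\,.
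\end{equation}
From Lemma~\ref{lem:gauss}(i), we have $\|G_j-UG_jU\|=O(1/r)$ for all $j$ and $U$, except with probability $2n\nu\,2^{-n}$.
Every one-qubit unitary is a linear combination of $\I$, $\sigma_x$, $\sigma_z$ and $\sigma_x\sigma_z$ with coefficients of modulus at most one.
Hence $\ell(G_j)=O(1/r)$, and the claim follows.
\end{proof}
\end{prop}

\section{Lipschitz observables with larger gaps}\label{sec:main}
Proposition~\ref{prop:free} alone does not provide a gap, since the unital $C^*$-algebra $\mathfrak{S}$ generated by the $\fs_j$ contains no nontrivial projector \cite{PV}.
We will use the free variables to improve a gap that is already present.

\subsection{Almost anticommuting polynomials}
For any integer $p\ge2$, the dimension drop algebra is
\begin{equation}
Z_{p,p+1}=\left\{f:[0,1]\to M_p\otimes M_{p+1}\text{ continuous}:\ f(0)\in M_p\otimes\I,\ f(1)\in\I\otimes M_{p+1}\right\}.
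\end{equation}
We need the following known facts, which are the only results on $C^*$-algebras that our proofs use beyond textbook material.

\begin{thm*}[Jiang--Su algebra]
There is a unital nuclear $C^*$-algebra $\mathcal{Z}$ such that:
\begin{enumerate}
\item $Z_{p,p+1}$ embeds unitally in $\mathcal{Z}$ for every $p\ge2$ \cite{JS,Rordam};
\item $\mathcal{Z}\otimes\mathcal{Z}$ is isomorphic to $\mathcal{Z}$ \cite{JS};
\item $\mathcal{Z}$ embeds unitally in the reduced $C^*$-algebra $C_r^*(\mathbb{F}_\infty)$ of the free group on countably many generators \cite{Robert,TW}.
\end{enumerate}
\end{thm*}

If $\Phi$ is the distribution function of the semicircle law, the operators $e^{2\pi\mathrm{i}\Phi(\fs_j)}$ are free Haar unitaries for the vacuum state, which is a faithful trace on $\mathfrak{S}$ \cite{VDN}.
They generate a copy of $C_r^*(\mathbb{F}_\infty)$.
Therefore, every tensor power of $\mathcal{Z}$ embeds unitally in $\mathfrak{S}$.

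The following Proposition~\ref{prop:anti} replaces the strings of Example~\ref{ex:pairs}.
Each operator now acts on only two qubits of its own, and the anticommutation is provided by the free variables.

\begin{prop}\label{prop:anti}
For any $M\in\mathbb{N}$ and $\varepsilon>0$, there are self-adjoint polynomials $\Gamma_1,\ldots,\Gamma_M$ with coefficients acting on $M$ pairs of qubits, such that the coefficients of $\Gamma_\alpha$ act only on the $\alpha$-th pair and
\begin{equation}\label{eq:anti}
\left\|\{\Gamma_\alpha(\fs),\Gamma_\beta(\fs)\}-2\,\delta_{\alpha\beta}\,\I\right\|\le\varepsilon\,,\qquad\alpha,\beta\in[M]\,.
\end{equation}
\begin{proof}
From Lemma~\ref{lem:drop} of the Appendix, there are a unitary $u\in\mathcal{Z}$ and a reflection $\gamma\in M_2\otimes\mathcal{Z}$ such that $\|\{\gamma,\I\otimes u\}\|\le\varepsilon/2$.
Taking the adjoint gives the same bound for $u^\dag$.

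We perform a Jordan--Wigner construction in $(M_2\otimes M_2)^{\otimes M}\otimes\mathcal{Z}^{\otimes M}$.
Let $u_\alpha$ be the copy of $u$ in the $\alpha$-th factor $\mathcal{Z}$, and let $\gamma_\alpha$ be the copy of $\gamma$ on this factor and on the first qubit of the $\alpha$-th pair.
Using the second qubit of the $\alpha$-th pair, we define
\begin{equation}
R_\alpha=|0\rangle\langle1|\otimes u_1\cdots u_{\alpha-1}+|1\rangle\langle0|\otimes(u_1\cdots u_{\alpha-1})^\dag\,.
\end{equation}
The $R_\alpha$ are commuting reflections, and so are the $\gamma_\alpha$.
Moreover, $\gamma_\beta$ commutes with $R_\alpha$ whenever $\beta\ge\alpha$.
Hence each $\gamma_\alpha R_\alpha$ is a reflection, and for $\beta<\alpha$
\begin{equation}
\|\{\gamma_\alpha R_\alpha,\gamma_\beta R_\beta\}\|=\|\gamma_\alpha R_\beta\,\{R_\alpha,\gamma_\beta\}\|\le\varepsilon/2\,.
\end{equation}
We now embed $\mathcal{Z}^{\otimes M}$ in $\mathfrak{S}$.
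Each $\gamma_\alpha R_\alpha$ becomes a norm limit of self-adjoint polynomials in the $\fs_j$ with coefficients on the $\alpha$-th pair.
Sufficiently close approximations satisfy \eqref{eq:anti}, and the claim follows.
\end{proof}
\end{prop}

\subsection{The recursion}
\begin{defn}[Logical qubit]
A logical qubit on $n$ qubits is a pair $\bar\sigma_x$, $\bar\sigma_z$ of anticommuting reflections on the whole of $(\mathbb{C}^2)^{\otimes n}$.
We denote by $\lambda_n$ the minimum of $\max(\ell(\bar\sigma_x),\ell(\bar\sigma_z))$ over all such pairs.
\end{defn}
We have $0<\lambda_{n+1}\le\lambda_n\le2$.
A logical qubit generates a unital copy of $M_2$.
For an optimal pair, the third Pauli operator $\bar\sigma_y=\mathrm{i}\,\bar\sigma_x\bar\sigma_z$ has $\ell(\bar\sigma_y)\le2\lambda_n$ by \eqref{eq:ell}.

\begin{thm}[Gaps of Lipschitz observables]\label{thm:main}
For any $n\ge2$,
\begin{equation}\label{eq:main}
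\lambda_n\le C\left(\frac{\ln n}{n}\right)^{1/3}.
\end{equation}
Consequently, there is an observable $H$ of $n$ qubits with $\|H\|_L=1$ whose spectrum consists of two opposite eigenvalues of equal multiplicity, and
\begin{equation}\label{eq:maingap}
\gap(H)\ge c\left(\frac n{\ln n}\right)^{1/3}.
\end{equation}
\begin{proof}
We fix an integer $m$ such that
\begin{equation}\label{eq:m}
64/\sqrt m\le b^{-1/3}\,,\qquad b=4m+1\,,
\end{equation}
and we fix polynomials $\Gamma_1,\ldots,\Gamma_{2m}$ as in Proposition~\ref{prop:anti} with $\varepsilon=1/(30m)$.
We apply Proposition~\ref{prop:free}, with the same $\varepsilon$, to the polynomials in \eqref{eq:anti} and to the variables themselves.
For all $n$ from some $n_0\ge2$ on, we get observables $G_j$ of $n$ qubits with $\|G_j\|\le5$, $\ell(G_j)\le C\mu_n$ and
\begin{equation}\label{eq:antiG}
\left\|\{\Gamma_\alpha(G),\Gamma_\beta(G)\}-2\,\delta_{\alpha\beta}\,\I\right\|\le\frac1{10m}\,.
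\end{equation}

We replace each of the $4m$ qubits on which the coefficients act with an optimal logical qubit on a new register of $n$ qubits.
This replacement is a unital $*$-homomorphism.
It maps the $\Gamma_\alpha(G)$ to observables $\bar\Gamma_\alpha$ of $bn$ qubits that still satisfy \eqref{eq:antiG}. In particular, $\|\bar\Gamma_\alpha\|\le2$. Let
\begin{equation}
A=\frac1{\sqrt m}\sum_{\alpha=1}^m\bar\Gamma_\alpha\,,\qquad B=\frac1{\sqrt m}\sum_{\alpha=m+1}^{2m}\bar\Gamma_\alpha\,.
\end{equation}
From \eqref{eq:antiG},
\begin{equation}\label{eq:AB}
\|A^2-\I\|\le\frac1{20}\,,\qquad\|B^2-\I\|\le\frac1{20}\,,\qquad\|\{A,B\}\|\le\frac1{10}\,.
\end{equation}

Let $U$ be a unitary on one qubit.
If this qubit is in the register of the $G_j$, the Leibniz rule bounds $\|[A,U]\|$ and $\|[B,U]\|$ by $C_1\mu_n$, where $C_1$ depends only on the fixed polynomials.
Otherwise, the qubit is in the register of a logical qubit, which occurs in only one $\bar\Gamma_\alpha$.
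We expand this $\bar\Gamma_\alpha$ in the operators $\I,\bar\sigma_x,\bar\sigma_y,\bar\sigma_z$ of that logical qubit.
The coefficients act on the other registers and have norm at most $\|\bar\Gamma_\alpha\|\le2$, so $\|[\bar\Gamma_\alpha,U]\|\le8\lambda_n$. Therefore,
\begin{equation}
\ell(A),\ \ell(B)\le\kappa:=\max\left(\frac{8\lambda_n}{\sqrt m},\;C_1\mu_n\right).
\end{equation}

We now round $A$ and $B$ to an exact logical qubit.
Proposition~\ref{prop:proj} implies that $\ell(\sgn X)\le2\,\ell(X)$ for any observable $X$ without eigenvalues in $(-1/2,1/2)$.
Hence $\bar\sigma_x'=\sgn A$ satisfies $\ell(\bar\sigma_x')\le2\kappa$, and \eqref{eq:AB} gives $\|A-\bar\sigma_x'\|\le1/20$. The observable
\begin{equation}
B'=\frac{B-\bar\sigma_x'B\bar\sigma_x'}2
\end{equation}
anticommutes with $\bar\sigma_x'$.
The eigenvalues of $B$ have modulus between $0.95$ and $1.05$, so
\begin{equation}
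\|B-B'\|=\frac{\|\{\bar\sigma_x',B\}\|}2\le\frac{1+\|B\|}{20}\le0.11\,,\qquad\ell(B')\le\kappa+2\kappa\,\|B\|\le4\kappa\,.
\end{equation}
Thus $B'$ has no eigenvalue in $(-1/2,1/2)$.
The reflection $\bar\sigma_z'=\sgn B'$ anticommutes with $\bar\sigma_x'$, and $\ell(\bar\sigma_z')\le8\kappa$.
Together with \eqref{eq:m}, this proves that
\begin{equation}
\lambda_{bn}\le\max\left(b^{-1/3}\lambda_n,\;8\,C_1\mu_n\right),\qquad n\ge n_0\,.
\end{equation}
Since $\mu_{bn}\ge b^{-1/3}\mu_n$, we get
\begin{equation}
\frac{\lambda_{bn}}{\mu_{bn}}\le\max\left(\frac{\lambda_n}{\mu_n},\;8\,C_1b^{1/3}\right).
\end{equation}
Hence $\lambda_n/\mu_n$ is bounded along the sequence $n_0,bn_0,b^2n_0,\ldots$
Since $\lambda_n$ is nonincreasing, the claim \eqref{eq:main} follows for all $n\ge2$.

Finally, let $H=\bar\sigma_z/\|\bar\sigma_z\|_L$ for an optimal logical qubit on $n$ qubits.
Conjugation by $\bar\sigma_x$ exchanges its two eigenspaces.
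From \eqref{eq:ell} we have $\gap(H)=2/\|\bar\sigma_z\|_L\ge1/\lambda_n$, and the claim \eqref{eq:maingap} follows.
\end{proof}
\end{thm}

\section{Consequences}\label{sec:cons}
Theorems~\ref{thm:local} and \ref{thm:main} exhibit a spectral property of local Hamiltonians that does not extend to Lipschitz observables.
The two classes remain distinct if interactions of any range and a global change of basis are allowed.

\begin{cor}[Lipschitz spectra that are not local]
Let $H$ be as in Theorem~\ref{thm:main}.
For any Hamiltonian $H'$ of $n$ qubits with strength $J$ and any unitary $V$,
\begin{equation}
\left\|H-VH'V^\dag\right\|\ge\|H\|-4Jn^{1/4}\ge\left(1-\frac{CJ\,(\ln n)^{1/3}}{n^{1/12}}\right)\|H\|\,.
\end{equation}
\begin{proof}
Weyl's inequality gives $\gap(H')\ge\gap(H)-2\|H-VH'V^\dag\|$.
Since $\gap(H)=2\|H\|$, the claim follows from Theorem~\ref{thm:local} and \eqref{eq:maingap}.
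\end{proof}
\end{cor}

The second consequence answers the geometric form of our question.

\begin{cor}[A subspace far from its complement]
There is a subspace $\mathcal{V}\subset(\mathbb{C}^2)^{\otimes n}$ of dimension $2^{n-1}$ such that
\begin{equation}
\|\rho-\sigma\|_{W_1}\ge c\left(\frac n{\ln n}\right)^{1/3}
\end{equation}
for every state $\rho$ supported on $\mathcal{V}$ and every state $\sigma$ supported on $\mathcal{V}^\perp$.
\begin{proof}
Let $\mathcal{V}$ be the upper eigenspace of the observable $H$ of Theorem~\ref{thm:main}.
Then $\Tr[H(\rho-\sigma)]=\gap(H)$, and the claim follows from \eqref{eq:defL}.
\end{proof}
\end{cor}

A logical qubit in our sense is an approximate subsystem code \cite{KLP} whose code space is the whole Hilbert space.
It requires neither initialized ancillas nor syndrome measurements.

\begin{cor}[Error correction with arbitrary ancillas]
There is a unitary $V$ on $n$ qubits such that the channel $\mathcal{D}(\rho)=\Tr_{2\ldots n}[V^\dag\rho V]$ satisfies
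\begin{equation}
\left\|\mathcal{D}\circ\mathcal{N}-\mathcal{D}\right\|_\diamond\le C\,t\left(\frac{\ln n}n\right)^{1/3}
\end{equation}
for every quantum channel $\mathcal{N}$ that acts on at most $t$ qubits.
\begin{proof}
We take an optimal logical qubit and choose $V$ such that $V\sigma_a^{(1)}V^\dag=\bar\sigma_a$ for $a=x,y,z$.
Let $\mathcal{N}$ act on the set $R$. Its adjoint is a contraction and fixes $\E_R\bar\sigma_a$, hence
\begin{equation}
\|\mathcal{N}^\dag(\bar\sigma_a)-\bar\sigma_a\|\le2\,\|\bar\sigma_a-\E_R\bar\sigma_a\|\le2\,t\,\ell(\bar\sigma_a)\,.
\end{equation}
A contraction on one qubit and a reference system is a sum of Pauli matrices tensored with contractions.
The diamond norm is therefore at most $8t\lambda_n$, and the claim follows from \eqref{eq:main}.
\end{proof}
\end{cor}

In other words, a qubit can be encoded by $V$ together with $n-1$ ancillas in any state, even one entangled with the data.
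After any error on $o((n/\ln n)^{1/3})$ qubits, applying $V^\dag$ recovers it with vanishing error.
No classical reversible encoding has this property even for $t=1$: the decoded bit is a nonconstant function on the cube, so it changes along some edge.

\section{Future perspectives}\label{sec:future}
We have determined the largest gap of local qubit Hamiltonians, and we have shown that Lipschitz observables can have polynomially larger gaps.
The following problems remain open.

\begin{itemize}
\item {\bf The optimal exponent}

We conjecture that $\gap(H)\le n^{1/3+o(1)}\|H\|_L$ for all observables of $n$ qubits.
Our only evidence is that the mechanism of Section~\ref{sec:family} cannot do better.
If $F$ is diagonal with entries $f(x)$, then $|f(x)-f(y)|^2$ is at most $2\|F\|\,\ell(F)$ times the Hamming distance between $x$ and $y$.
Hence, for every operator $B$,
\begin{equation}
\|[F,B]\|_2^2\le\frac{\|F\|\,\ell(F)}2\sum_{i=1}^n\left\|[\sigma_z^{(i)},B]\right\|_2^2\le\frac n2\,\|F\|\,\ell(F)\,\ell(B)^2\,.
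\end{equation}
Thus two contractions with $\ell=o(n^{-1/3})$ almost commute in the norm $\|\cdot\|_2$ if one of them is diagonal.
We do not know how to remove this last assumption.

\item {\bf Explicit constructions}

The proof of Theorem~\ref{thm:main} is probabilistic, and the approximation step in Proposition~\ref{prop:anti} gives no explicit value for $C$.
It would be useful to know whether the exponent $1/4$ can be passed with an encoding circuit of polynomial size.

\item {\bf Odd local dimension}

Both of our constructions rely on anticommuting reflections, which exist only in even dimension.
We do not know whether Theorem~\ref{thm:local} is optimal for qutrits.
\end{itemize}

\appendices
\section{Lemmas}

\begin{lem}[\cite{DK}]\label{lem:DK}
Let $A$ and $B$ be self-adjoint matrices with $A\ge(E+g)\,\I$ and $B\le E\,\I$, where $g>0$.
Then, $g\,\|X\|\le\|AX-XB\|$ for any matrix $X$ of the appropriate size, and the same holds for the Hilbert--Schmidt norm.
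\begin{proof}
We have $X=\int_0^\infty e^{-tA}(AX-XB)\,e^{tB}\,\mathrm{d}t$ and $\|e^{-tA}\|\,\|e^{tB}\|\le e^{-tg}$, and the claim follows.
\end{proof}
\end{lem}

\begin{lem}\label{lem:var}
Let $R\subseteq[n]$, and let $I$ run over a collection of subsets of $[n]$ with weights $h_I>0$ such that $\sum_{I\ni i}h_I\le J$ for every $i$.
If each operator $C_I$ acts trivially on $R\setminus I$, then
\begin{equation}
\Big\|(\mathrm{id}-\E_R)\sum_IC_I\Big\|_2^2\le J\sum_{I\cap R\ne\emptyset}\frac{\|C_I\|_2^2}{h_I}\,.
\end{equation}
\begin{proof}
The maps $\mathcal{P}_S=\E_{R\setminus S}\prod_{i\in S}(\mathrm{id}-\E_i)$ with $\emptyset\ne S\subseteq R$ are mutually orthogonal projections with sum $\mathrm{id}-\E_R$.
We have $\mathcal{P}_SC_I=0$ unless $S\subseteq I$, and $\sum_{I\supseteq S}h_I\le J$.
The Cauchy--Schwarz inequality gives
\begin{equation}
\Big\|\mathcal{P}_S\sum_IC_I\Big\|_2^2\le J\sum_{I\supseteq S}\frac{\|\mathcal{P}_SC_I\|_2^2}{h_I}\,,
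\end{equation}
and the claim follows by summing over $S$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:gauss}
Let $\A$ be a finite family of observables of $n$ qubits.
For $j\in[\nu]$, let $G_j=\sum_az_{ja}A_a$, where the $z_{ja}$ are independent standard real Gaussian variables.
\begin{enumerate}
\item[(i)] Except with probability $2^{-n}$, we have $\|G_1\|\le4\sqrt{v(\A)+2n\,\theta(\A)}$.
\item[(ii)] Let $\sum_aA_a^2=\I$ and $\theta(\A)\le n^{-2}$, and let $F$ be a polynomial in $\nu$ variables.
For large $n$, except with probability $O(2^{-n})$, we have $\|F(G)\|\le2\|F(\fs)\|+O(1/n)$.
The implied constants depend only on $F$ and $\nu$.
\end{enumerate}
\begin{proof}
Let $c_{ja}$ be bosonic annihilation operators with vacuum $\Omega$.
The commuting operators $c_{ja}+c_{ja}^\dag$ have in the state $\Omega$ the same joint moments as the $z_{ja}$.
Let $\mathcal{K}_t$ be the tensor product of the $t$-boson sector with $(\mathbb{C}^2)^{\otimes n}$.
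The operators $L_j=\sum_ac_{ja}^\dag\otimes A_a$ map $\mathcal{K}_t$ to $\mathcal{K}_{t+1}$, and the commutation relations give
\begin{equation}
L_i^\dag L_j=\delta_{ij}\sum_aA_a^2+\sum_{a,b}c_{ja}^\dag c_{ib}\otimes A_bA_a\,.
\end{equation}
On $\mathcal{K}_t$, the last term is the restriction to the symmetric subspace of a sum of $t$ copies of $|j\rangle\langle i|\otimes\Theta$, one for each boson. Hence
\begin{equation}\label{eq:LL}
\Big\|\Big(L_i^\dag L_j-\delta_{ij}\sum_aA_a^2\Big)\Big|_{\mathcal{K}_t}\Big\|\le t\,\theta(\A)\,.
\end{equation}

Let $F$ have degree $q$ and coefficients in $M_D$.
Let $\hat F=F(L_1+L_1^\dag,\ldots,L_\nu+L_\nu^\dag)$, and let $\Pi$ be the projector onto the sectors with $t\le2nq$.
A product of $2n$ factors $\hat F$ or $\hat F^\dag$ applied to the vacuum stays within these sectors. Therefore,
\begin{equation}
\mathbb{E}\,\|F(G)\|^{2n}\le\mathbb{E}\Tr\left(F(G)^\dag F(G)\right)^n=\Tr\,\langle\Omega|(\Pi\hat F^\dag\hat F\Pi)^n|\Omega\rangle\le D\,2^n\,\|\hat F\Pi\|^{2n}\,,
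\end{equation}
and Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\left(\|F(G)\|>2\,\|\hat F\Pi\|\right)\le D\,2^{-n}\,.
\end{equation}
From \eqref{eq:LL}, for $F(G)=G_1$ we have $\|\hat F\Pi\|\le2\|L_1\Pi\|\le2\sqrt{v(\A)+2n\,\theta(\A)}$, and the claim (i) follows.

For (ii), we consider the row $L=(L_1,\ldots,L_\nu):\mathcal{K}_t^{\oplus\nu}\to\mathcal{K}_{t+1}$ for $t\le t_0=(2n+1)\,q$.
From \eqref{eq:LL} we have $\|L^\dag L-\I\|=O(1/n)$, so $\tilde L=L(L^\dag L)^{-1/2}$ is an isometry with $\|\tilde L-L\|=O(1/n)$.
For $t>t_0$, we redefine $\mathcal{K}_{t+1}$ recursively as $\mathcal{K}_t^{\oplus\nu}$, and we let $\tilde L$ be the identity map.
The components $\tilde L_j$ are then isometries of $\bigoplus_t\mathcal{K}_t$ with mutually orthogonal ranges, and they raise $t$ by one.

Let $\mathcal{W}$ be the orthogonal complement of their ranges.
The subspaces $\tilde L_{j_1}\cdots\tilde L_{j_t}\mathcal{W}$, indexed by the words in $[\nu]$, are mutually orthogonal, and by induction on the sector they span the whole space.
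Hence $(\tilde L_1,\ldots,\tilde L_\nu)$ is unitarily equivalent to a multiple of the creation operators on the words in $[\nu]$.
The same is true of $(\Lambda_1,\ldots,\Lambda_\nu)$, so $\|F(\tilde L_1+\tilde L_1^\dag,\ldots,\tilde L_\nu+\tilde L_\nu^\dag)\|=\|F(\fs)\|$.
Only the sectors with $t\le t_0$ enter $\hat F\Pi$, and replacing each $L_j$ with $\tilde L_j$ changes it by $O(1/n)$.
Therefore $\|\hat F\Pi\|\le\|F(\fs)\|+O(1/n)$, and the claim (ii) follows from \eqref{eq:markov}.
\end{proof}
\end{lem}

\begin{lem}\label{lem:drop}
For any $p\ge2$, there are a unitary $u\in Z_{p,p+1}$ and a reflection $\gamma\in M_2\otimes Z_{p,p+1}$ such that
\begin{equation}\label{eq:drop}
\|\{\gamma,\I\otimes u\}\|\le6\pi/p\,.
\end{equation}
\begin{proof}
For $D\ge p$, we call a pair $(h,\gamma)\in M_D\times(M_2\otimes M_D)$ admissible if:
\begin{itemize}
\item $h$ is self-adjoint, and its eigenvalues $x_0\le\ldots\le x_{D-1}$ satisfy $|x_j-j/D|\le1/p$;
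\item there is an orthonormal eigenbasis $e_0,\ldots,e_{2D-1}$ of $\I\otimes h$, ordered by nondecreasing eigenvalue, such that $\gamma$ exchanges $e_j$ and $e_{j+D}$ for every $0\le j<D$.
\end{itemize}
The eigenvalue of $e_j$ is $x_{\lfloor j/2\rfloor}$, which is within $3/(2p)$ of $j/(2D)$.
The eigenvalues of $e_j$ and $e_{j+D}$ therefore differ by $1/2$ up to an error $3/p$.
Hence every admissible pair satisfies \eqref{eq:drop} with $u=e^{2\pi\mathrm{i}h}$.

The admissible pairs of a given dimension form a path-connected set.
Indeed, let $\phi_0,\ldots,\phi_{D-1}$ be an ordered orthonormal eigenbasis of $h$.
The ordered orthonormal eigenbases of $\I\otimes h$ are parameterized by a product of unitary groups, one for each eigenspace.
Keeping $h$ fixed, we can thus move the basis that defines $\gamma$ continuously to $e_{2j+a}=|a\rangle\otimes\phi_j$, where $a\in\{0,1\}$.
We then move each $x_j$ linearly to $j/D$, which preserves the ordering.
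Finally, we move $(\phi_j)$ continuously to the canonical basis, and $(e_j)$ along with it.
The end point is a pair $(h_D,\gamma_D)$ that depends only on $D$.

The pair $(h_p\otimes\I_{p+1},\gamma_p\otimes\I_{p+1})$ is admissible in dimension $p\,(p+1)$, as one sees by ordering lexicographically the products of the basis of $\gamma_p$ with the canonical basis of $\mathbb{C}^{p+1}$.
The same holds for $(h_{p+1},\gamma_{p+1})$ extended by the identity on $\mathbb{C}^p$.
Let $(h(t),\gamma(t))$, $0\le t\le1$, be a path of admissible pairs from the former to the latter.
Then $u=e^{2\pi\mathrm{i}h}$ belongs to $Z_{p,p+1}$, $\gamma$ belongs to $M_2\otimes Z_{p,p+1}$, and the claim follows.
\end{proof}
\end{lem}

\end{document}
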